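# ON THE INTEGRATED RISK AND THE JUMP PLACEMENT OF A BINNED M-SMOOTHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified local constant M-smoother of Lin, Chang, and Chu (2006) bins the data and returns the highest peak of a local kernel density estimate of the bin means. We ask where it puts a jump, and what misplacing the jump costs in mean integrated square error (MISE). We assume an equally spaced design, normal errors, and $J$ separated jumps of fixed sizes. The smoothing parameters are nonrandom, the window contains many bins, and the vertical bandwidth dominates the noise of a bin mean. The best worst-case MISE over twice differentiable pieces is then $\{C_0+o(1)\}n^{-3/4}(\log n)^{1/2}$, with $C_0$ explicit, and step functions are already the worst case. If the parameters are tuned to a given step function, then for almost all jump positions the best MISE is $n^{-\gamma_J}$ up to logarithmic factors. The exponents are $6/7,\ 9/11,\ 4/5,\ 4/5$ for $J=1,2,3,4$, and $3J/(4J-1)$ for larger $J$. Finally, a version with a flat-topped vertical kernel and a local polynomial fit attains the minimax rate for each known integer order of smoothness.

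*Mathematics Subject Classification*: Primary 62G08; Secondary 62G20, 11K60.

*Key words and phrases*: Binning, Diophantine approximation, Jump-preserving smoothing, Local constant M-smoother, Mean integrated square error, Mode filter.

## 1. Introduction

Kernel regression estimators blur jumps, and many smoothers have been designed to avoid this without first detecting the jumps. One is the local constant M-smoother (LCM) of Chu, Glad, Godtliebsen, and Marron (1998). It forms a kernel density estimate of the responses in a window and returns the peak nearest to the central response. See Rue, Chu, Godtliebsen, and Marron (2002) for a local linear version, and Hillebrand and Müller (2006) for consistency. Lin, Chang, and Chu (2006) modify the LCM by averaging the data over small bins and returning the highest peak. In image processing the latter step is called the global or dominant mode filter; see, for example, Kass and Solomon (2010).

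Lin et al. give pointwise biases and variances, whose dominant terms involve neither the bin size nor the vertical bandwidth. By simulation, they also find that their estimator locates jumps accurately and has small MISE. These two properties cannot be read from the pointwise theory. The estimate is wrong by the full size of a jump on a short random interval, and the length of that interval may dominate the MISE.

The closest work on integrated risk is that of Arias-Castro and Donoho (2009). They show that linear and median filters have worst-case rate $n^{-1/2}$ in the presence of jumps. A median filter applied to bin medians has rate $n^{-2/3}$, which further smoothness does not improve. Arias-Castro, Salmon, and Willett (2012) obtain nearly optimal bounds for a patch-averaging filter, and for Yaroslavsky's filter when the noise level tends to zero. Methods that search explicitly for the jumps can locate them at or near the rate $n^{-1}$ (Müller and Song 1997; Spokoiny 1998). To our knowledge, neither the law of the jump placement nor the best MISE has been found for a globally maximized redescending M-smoother.

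This article finds both for the modified LCM, under normal errors and over a range of nonrandom smoothing parameters that contains the range of Lin et al. Its worst-case rate is $n^{-3/4}(\log n)^{1/2}$, which improves on the two-scale median, and we obtain the exact constant. The obstacle to a better rate is that global maximizing favors the side of a jump on which the bin means happen to be less scattered. Large bins reduce this effect, but they must then be aligned with the jumps. For a given step function, this leads to a rate that depends on the number of jumps. We also show that flattening the top of the Gaussian function removes the obstacle.

Section 2 defines the estimators, and Section 3 states the results. Section 4 relates them to the published simulations. The proofs are in Section 5.

## 2. Regression Settings and Estimators

We observe $Y_i=m(i/n)+\epsilon_i$, for $i=1,\dots,n$, where
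$$m(x)=\mu(x)+\sum_{l=1}^J d_l\,I_{[t_l,1]}(x).$$
The number $J\ge1$ and the sizes $d_l\neq0$ are fixed. Set $d_*=\min|d_l|$ and $D=\sum d_l^2$.

For an integer $q$, put $2b=1/q$ and $p_j=(2j-1)b$. Let $\bar Y_j$ be the mean of the $n_j$ observations in the bin $(p_j-b,p_j+b]$. Given a kernel $K$ and a bandwidth $h$, put
$$M=\frac h{2b},\qquad u_j=\frac{x-p_j}{h},\qquad N_i=\frac1M\sum_j u_j^iK(u_j),\qquad \alpha_j(x)=\frac{K(u_j)(N_2-u_jN_1)}{M(N_0N_2-N_1^2)}.$$
The $\alpha_j$ are the local linear weights. Given a vertical bandwidth $g$, let $G(v)=\exp(-v^2/2g^2)$. The modified LCM $\hat m(x)$ is a global maximizer over $\xi$ of
$$S(\xi;x)=\sum_j\alpha_j(x)\,G(\bar Y_j-\xi).$$
Its MISE is $E\int_0^1(\hat m-m)^2dx$.

Near a jump, $S$ has two peaks, and $\hat m$ jumps where their heights tie. Each height is roughly the total weight of one side, minus $(2g^2)^{-1}$ times the weighted sum of squared errors of the bin means on that side. The weights pull the tie toward the center of the bin containing the jump, and the sums of squares displace it at random.

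The following variant is designed to weaken the random displacement. Take $q=[n/\log^6n]$, $g=1/\log n$, $\kappa=M^{-1/2}$, and
$$L^*(z)=\{1-\kappa z^2-(|z|-1)_+\}_+ .$$
For an integer $r\ge0$, let $\hat P$ maximize
$$\sum_j w_jL^*[\{\bar Y_j-P(p_j)\}/g],\qquad w_j=K(u_j)/(MN_0),$$
over polynomials $P$ of degree at most $r$. Let $\hat m^*(x)$ be $\hat P(x)$, truncated to $[\min\bar Y_j-1,\max\bar Y_j+1]$. This criterion nearly counts the bins close to $P$, as in the consensus method of Fischler and Bolles (1981).

## 3. Theoretical Results

Fix $B\ge0$ and $0<\delta<1/(J+1)$. We use the following conditions.

(C1) $|\mu'|\le B$ and $|\mu''|\le B$. The vector $t=(t_1,\dots,t_J)$ lies in the set $T$ defined by $t_{l+1}-t_l\ge\delta$ for $0\le l\le J$, where $t_0=0$ and $t_{J+1}=1$.

(C2) $K$ is a continuous symmetric probability density, positive exactly on $(-1,1)$, whose restriction to $[0,1]$ is twice continuously differentiable.

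(C3) The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

(C4) The parameters are nonrandom, with $2b\log n\le h\le\delta/8$ and $2nb\min(1,g^2)\ge\log^4n$.

Assumption (A4) of Lin et al. forces $h\to0$ and makes $h/b$, $nb$, and $nbg^2$ grow like powers of $n$. Hence it implies (C4) for large $n$.

Let $\theta_l$ be the fraction of the design points in the bin containing $t_l$ that lie to the left of $t_l$. Let $Z$ be standard normal, and set
$$\tau_0=\int K^2,\qquad \phi_l=2\theta_l-1+G(\theta_ld_l)-G\{(1-\theta_l)d_l\},$$
$$\omega=\frac{\sigma^2\tau_0^{1/2}}{4K(0)}\,\frac{(h/b)^{1/2}}{ng^2},\qquad \eta=\frac{h\{Bh+G(d_*)\}^2}{g^2}.$$

**Theorem 3.1.** *Suppose that (C1)–(C4) hold, and that $h$, $g$, and $Bh/g$ tend to zero. With probability tending to one, $\hat m$ has exactly $J$ discontinuities $\hat t_1<\dots<\hat t_J$. They satisfy*
$$\hat t_l-t_l=-b\phi_l+\omega Z_{n,l}+o_p(b+\omega)+O_p(\eta),$$
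*where the $Z_{n,l}$ are independent and asymptotically standard normal. Moreover, uniformly in $\mu$ and $t$,*
$$\mathrm{MISE}=\{1+o(1)\}\Big\{\frac{\sigma^2\tau_0}{nh}+\sum_l d_l^2\,E|b\phi_l+\omega Z|\Big\}+o(b)+O(\eta).\tag{3.1}$$

In the next two theorems, the infimum is over all $(b,h,g)$ satisfying (C4).

**Theorem 3.2.** *Suppose that (C2) and (C3) hold. For every $B\ge0$, with the supremum taken over (C1),*
$$\inf_{b,h,g}\ \sup_{\mu,t}\ \mathrm{MISE}=\{C_0+o(1)\}\,n^{-3/4}(\log n)^{1/2},$$
*where*
$$C_0=\sqrt2\,\Big(\frac{c_0D}{3}\Big)^{3/4}\frac{\sigma^{3/2}}{d_*}\Big\{\frac{\tau_0}{K(0)}\Big\}^{1/2},\qquad c_0=\min_{v>0}v^{-1/3}E|v+Z|\approx1.11 .$$
*The bound is attained with $b\asymp n^{-3/4}(\log n)^{1/2}$, $h\asymp n^{-1/4}(\log n)^{-1/2}$, and $g^2\sim2d_*^2/\log n$.*

**Theorem 3.3.** *Suppose that (C2) and (C3) hold and $\mu=0$. There is a constant $C$ such that, for Lebesgue almost every $t\in T$ and all sufficiently large $n$,*
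$$n^{-\gamma_J}(\log n)^{-C}\le\inf_{b,h,g}\mathrm{MISE}\le n^{-\gamma_J}(\log n)^{C},$$
*where*
$$\gamma_J=\frac{3(J+1)}{4J+3}\quad(J\le3),\qquad\qquad \gamma_J=\frac{3J}{4J-1}\quad(J\ge4).$$

**Theorem 3.4.** *Suppose that (C1)–(C3) hold, with $\mu^{(r+1)}$ in place of $\mu''$. If $n^{-1/2}\le h\le\delta/8$ and $Bh\log n\to0$, then, uniformly in $\mu$ and $t$,*
$$E\int_0^1(\hat m^*-m)^2dx=O\{B^2h^{2r+2}+(nh)^{-1}+n^{-1}\log^6n\}.$$

Four remarks follow.

**Remark 3.1.** {The pointwise theory} For a step function, integrating the pointwise formulas of Lin et al. would give only $O\{(nh)^{-1}\}$. Theorem 3.2 shows that those formulas are not uniform near a jump. They also fail at the jump point itself. Take $J=1$, $\mu=0$, $t_1=1/2$, $q$ odd, and $g\le1/\log n$. Lemmas 5.4 and 5.5 below show that $(\hat t_1-t_1)/\omega$ is asymptotically standard normal, so $\hat m(t_1)$ is inconsistent.

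**Remark 3.2.** {The equality $\gamma_3=\gamma_4$} For small $g$, the quantity $\phi_l$ vanishes not only at $\theta_l=1/2$ but also at a point $\theta_l\sim4g^2/d_l^2$. Thus $g$ can align one jump, leaving only $J-1$ jumps to be aligned by $q$. The price is extra noise of order $(b/n)^{1/2}$, which rules out rates faster than $n^{-4/5}$. The device therefore helps only from the fourth jump on.

**Remark 3.3.** {Choice of the kernels} The constant $C_0$ depends on $K$ through $\tau_0/K(0)$. This ratio is $4/5$ for the Epanechnikov kernel and $2/3$ for the triangular kernel, so the former is not optimal here. For step functions, Theorem 3.4 with $r=0$ and fixed $h$ gives $O(n^{-1}\log^6n)$. In general, $h=n^{-1/(2r+3)}$ gives $n^{-(2r+2)/(2r+3)}$, which is the minimax rate even without jumps (Stone 1982).

**Remark 3.4.** {Scope} The lower bounds do not cover parameters outside (C4), such as $g$ below the standard error of a bin mean. Nor do they cover parameters selected from the data.

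## 4. Relation to Published Simulations

We report no new simulations, but two features of those in Lin et al. are relevant. In their Figure 1e, the jump is at $0.5$ and the best bin parameter is $b=0.0199$. Then $t_1/(2b)\approx12.6$, so the jump lies near the center of a bin, as in the tuning used to prove Theorem 3.3.

In their Table 1, the practical error of the modified LCM is 2.6 to 4.0 times its best error. For each of the five competitors this ratio is below 1.5. Their best error is minimized separately for each data set, so our theorems do not apply to it directly. They do suggest that part of this gap comes from aligning the bins with jumps whose positions are known to the experimenter.

## 5. Proofs

We argue for large $n$ along an arbitrary sequence of $(\mu,t,b,h,g)$ satisfying the assumptions, which gives the stated uniformity. The letters $c$ and $C$ denote positive constants, and the $o$ and $O$ bounds are nonrandom and uniform in $x$. We write $\|v\|$ for the distance from $v$ to the nearest integer, and $\|\cdot\|_2$ for the $L^2(P)$ norm. When $\mu=0$, we take $B=0$.

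Put $\ell=\log n$, $k=2nb$, and $s^2=\sigma^2/k$. Write $\bar Y_j=m_j+e_j$, where the $e_j$ are independent $N(0,s_j^2)$ with $s_j\sim s$. The event $\Omega=\{\max|e_j|\le s\ell\}$ satisfies $P(\Omega^c)=O(n^{-a})$ for every $a$. By (C4),
$$M\ge\ell,\qquad s\ell\le\sigma\min(1,g)/\ell,\qquad g^2\ge1/n.$$
Also $\omega\asymp hs^2/(g^2\sqrt M)\asymp\sqrt M/(ng^2)$.

Let $\psi(v)=vG(v)=-g^2G'(v)$, so that $|\psi'|\le1$. Put $G_j(v)=EG(v+e_j)$ and
$$\psi_j(v)=E\psi(v+e_j)=(1+s_j^2/g^2)^{-3/2}\,v\exp[-v^2/\{2(g^2+s_j^2)\}].\tag{5.1}$$

The $n_j$ take at most two consecutive values, and the partial sums of $n_j-k$ are bounded by one. Any function $c_j$ of $n_j$ is therefore affine in $n_j$. Summation by parts gives a number $\bar c$, depending only on that function, such that $|\bar c|\le\max|c_j|$ and
$$\Big|\sum_j z_j(c_j-\bar c)\Big|\le2\max|c_j|\sum_j|z_{j+1}-z_j|\tag{5.2}$$
for every sequence $z_j$ with $z_{q+1}=0$.

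When working at one jump, we drop the index $l$ and assume, by equivariance, that $d>0$ and $m(t-)=0$. Let $j_0$ index the bin containing $t$. Put $p=p_{j_0}$ and $t^*=p+(2\theta-1)b$, so that $t^*=t+O(1/n)$. Let $a_-(x)$, $a_0(x)$, and $a_+(x)$ be the sums of $\alpha_j(x)$ over $j<j_0$, $j=j_0$, and $j>j_0$, and put $A=a_+-a_-$.

**Lemma 5.1.** *For all $x$, $\sum\alpha_j=1$, $\sum\alpha_j(p_j-x)=0$, and $\max|\alpha_j|+\sum|\alpha_{j+1}-\alpha_j|=O(1/M)$. For $x\in[h,1-h]$, the weights are nonnegative, $\sum\alpha_j^2\sim\tau_0/M$, and $\max|\alpha_j'|=O\{1/(Mh)\}$. For $|x-t|\le2h$ and $z=(x-p)/h$,*
$$A(x)=2\int_0^zK+O(1/M),\qquad hA'(x)=2K(z)+O(1/M),\tag{5.3}$$
*where derivatives are taken almost everywhere. At $x=t^*$,*
$$Ma_0=K(0)+O(1/M),\qquad A=a_0\{2\theta-1+O(\|2\theta\|/M)\}.\tag{5.4}$$

*Proof.* The two identities follow from the definition of $\alpha_j$. The $N_i$ and $hN_i'$ are Riemann sums of functions of bounded variation, so they equal the corresponding integrals up to $O(1/M)$. In particular, $N_0N_2-N_1^2\ge c$. On $[h,1-h]$, for $|u_j|<1$, this gives
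$$M\alpha_j=K(u_j)\{1+O(1/M)\},\qquad Mh\alpha_j'=K'(u_j)+O(1/M).$$
All assertions but the last follow by summation.

For the last, consider $A(x)-a_0(x)(x-p)/b$. It vanishes at $p$ and $p\pm b$, because the weights are symmetric about these points. Between them, its derivative is $O\{1/(Mh)\}$. The distance from $t^*$ to the nearest of the three points is $b\|2\theta\|$, which proves (5.4). ∎

**Lemma 5.2.** *If $\mu=0$, then*
$$\mathrm{MISE}\ge c\{(nh)^{-1}+hG(d_*)^2\}.$$
*In particular, $\mathrm{MISE}\le n^{-2/3}$ implies $g\to0$.*

*Proof.* Let $x\in[h,1-h]$. The function $\xi\mapsto\sum\alpha_j\psi(\bar Y_j-\xi)$ is 1-Lipschitz and vanishes at $\hat m(x)$. Hence
$$|\hat m(x)-m(x)|\ge\Big|\sum\alpha_j\psi\{\bar Y_j-m(x)\}\Big|.$$
For $x\in[h,t_1-2h]$, the sum has variance asymptotic to $\sigma^2\tau_0/(nh)$. For $x\in[t-h/2,t)$, all its terms have nonnegative means by (5.1). Those with $j>j_0$ contribute at least $cG(d)$ to the mean. Integration gives the bound.

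If $\mathrm{MISE}\le n^{-2/3}$, it follows that $h\ge cn^{-1/3}$ and then that $G(d_*)^2\le Cn^{-1/3}$. ∎

In Lemmas 5.3–5.6 we assume $g\to0$ and $Bh/g\to0$, but not $h\to0$. Put
$$\vartheta=\min(\theta,1-\theta),\qquad \Psi=\vartheta e^{-\vartheta^2d^2/4g^2}+e^{-d^2/16g^2},\qquad \Lambda=G(d_*)+n^{-2},$$
$$\zeta=Bh+\Lambda+\Psi/M,\qquad \beta=Bh^2+Bb+(Bh)^3/g^2 .$$
Then $\Psi=O(g)$, $\Lambda=o(g^2)$, and $\zeta=o(g)$. Since $s_j^2/g^2=O(\ell^{-4})$, formula (5.1) gives
$$\psi_j(d)\le C\Lambda,\qquad \psi_j(\theta d)+\psi_j\{(1-\theta)d\}\le C\Psi.\tag{5.5}$$
For the first bound, treat $G(d)\ge n^{-3}$ and $G(d)<n^{-3}$ separately.

For $|x-t|\le2h$, the means $m_j$ in the window are $0$, $(1-\theta)d$, or $d$, up to $O(Bh)$, according as $j<j_0$, $j=j_0$, or $j>j_0$. Let $\xi_-$ and $\xi_+$ maximize $S$ over $\xi\le d/2$ and $\xi\ge d/2$, with maxima $H_-$ and $H_+$. Define $\bar\xi_\pm$ in the same way from $\bar S=ES$. Call $x$ *far* if its distance from every jump exceeds $2h$.

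**Lemma 5.3.** *(i) Let $|x-t|\le2h$ and $a_-\ge c$. Then $\bar\xi_-=O(\zeta)$. On $\Omega$, the maximizer $\xi_-$ is unique and is $o(g)$, and*
$$|\xi_--\bar\xi_-|\le C|U|,\qquad 0\le H_--S(\bar\xi_-)\le CU^2/g^2,$$
*for a variable $U$ with $EU^2\le Cs^2/M$. If $a_+\ge c$, the same holds on the other side, with $\xi_+-d$ and $\bar\xi_+-d$ in place of $\xi_-$ and $\bar\xi_-$.*

*(ii) Let $x$ be far. On $\Omega$, the maximizer $\hat m(x)$ is unique, and*
$$\hat m(x)-m(x)=\{1+o(1)\}U+O(\beta),\qquad EU^2\sim s^2\sum\alpha_j^2.$$

*Proof.* (i) On $\Omega$, uniformly in $\xi$,
$$S(\xi;x)=a_-G(\xi)+a_+G(\xi-d)+o(1),\tag{5.6}$$
and the same expansion holds for $\bar S$. Thus every maximizer over $\xi\le d/2$ is $o(g)$. On any interval of the form $|\xi|\le o(g)$, both $g^2S''$ and $g^2\bar S''$ equal $-a_-+o(1)$. This gives uniqueness. Together with (5.5), it also gives
$$|\bar\xi_-|\le C\Big|\sum\alpha_j\psi_j(m_j)\Big|\le C\zeta.$$

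Now take $U=g^2S'(\bar\xi_-)=\sum\alpha_j\psi(\bar Y_j-\bar\xi_-)$. It has mean zero, and its variance is at most $\sum\alpha_j^2s_j^2$ because $|\psi'|\le1$. The two inequalities follow from Taylor's formula.

(ii) The same argument applies with one peak and $g^2S''=-1+o(1)$. The variance of each $\psi$ term is now asymptotic to $s^2$. The distance from $m(x)$ to the maximizer of $\bar S$ is at most $C|\sum\alpha_j\psi_j(\nu_j)|$, where
$$\nu_j=m_j-m(x)=\mu'(x)(p_j-x)+O(Bh^2+Bb).$$
By (5.1), $\psi_j(\nu)=c_j\nu+O(|\nu|^3/g^2)$, where $c_j\le1$ is a function of $n_j$. By (5.2) and Lemma 5.1, $\sum\alpha_j(p_j-x)c_j=O(b)$. Hence that distance is $O(\beta)$. ∎

Put $\Delta(x)=H_+-H_-$ and $X=b\Delta(t^*)/a_0(t^*)$.

**Lemma 5.4.** *On $\Omega$, the function $\hat m$ has exactly $J$ discontinuities, and*
$$\hat t_l-t_l^*=-\{1+o(1)\}X_l.$$
*Moreover,*
$$\mathrm{MISE}=V_1+V_2+\sum_l\{d_l^2+o(1)\}E(|X_l|;\Omega)+O(1/n),\tag{5.7}$$
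*where*
$$V_1^{1/2}=\{1+o(1)\}\Big[\{1-(4J+2)h\}\frac{\sigma^2\tau_0}{nh}\Big]^{1/2}+O(\beta),\qquad 0\le V_2\le C\Big(\frac1n+h\beta^2+h\sum_l\zeta_l^2\Big).$$

*Proof.* Work on $\Omega$. For $h/2\le|x-t|\le2h$, formulas (5.3) and (5.6) show that the peak on the side of $x$ is the higher one.

For $|x-t|\le h/2$, both $a_\pm$ exceed a positive constant, and $\Delta=A+o(1)$. The functions $H_\pm$ are maxima of uniformly Lipschitz functions of $x$. Hence, almost everywhere,
$$\Delta'(x)=\sum\alpha_j'(x)\{G(\bar Y_j-\xi_+)-G(\bar Y_j-\xi_-)\}=A'(x)+o(1/h).$$
By (5.3), $\Delta$ is strictly increasing on this interval and has a single zero $\hat t=t+o(h)$. Between $t^*$ and $\hat t$, its slope is $\{2K(0)+o(1)\}/h$, which is asymptotic to $a_0(t^*)/b$. This proves the formula for $\hat t$. Away from the points $\hat t_l$, the maximizer is unique and hence continuous.

Let $\tilde m(x)$ be $\hat m(x)$ at far points, and the peak on the side of $x$ at the other points. The functions $\hat m$ and $\tilde m$ differ only between $t_l$ and $\hat t_l$, where
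$$(\hat m-m)^2-(\tilde m-m)^2=d_l^2+o(1).$$
Let $V_1$ be the integral of $E\{(\tilde m-m)^2;\Omega\}$ over the far points of $[h,1-h]$, and let $V_2$ be its integral over the remaining points. Lemma 5.3 gives the stated estimates.

It remains to treat $\Omega^c$. We have $\int S\,d\xi=g\sqrt{2\pi}$ and $\sum|\alpha_j|\le C$. At least half of this integral therefore comes from points within $Cg$ of some $\bar Y_j$, so $\max S\ge c/n$. It follows that $\hat m(x)$ is always within $Cg\sqrt\ell$ of some $\bar Y_j$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(n^{-2})$. ∎

The next lemma is the main step. Define
$$\phi(\theta,u)=(2\theta-1)\{G(u)-G(d-u)\}+G(\theta d-u)-G\{(1-\theta)d-u\}.$$
Call a jump *critical* if $g^2/d^2\le\vartheta\le12g^2/d^2$.

**Lemma 5.5.** *On $\Omega$,*
$$X=y+\omega Z_n+X'+X''+O(Bh^2\zeta/g^2),$$
*where the terms have the following properties.*

*(a) The number $y$ is nonrandom, and $y=b\{\phi(\theta,u)+O(\|2\theta\|/M)\}$ for some $u=O(\zeta)$.*

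*(b) $Z_n$ is an even function of the vector of errors $e_j$ in the window. It converges in law to $Z$, and $EZ_n^2\to1$.*

*(c) $X'$ is an odd function of that vector, and $\|X'\|_2\le Csg^{-2}(h\zeta/\sqrt M+b\Psi)$. If $B=0$ and the jump is critical, then $E|X'|\ge cbs$.*

*(d) $E(|X''|;\Omega)=o(\omega)$.*

*Proof.* Take $x=t^*$, and note that $b/a_0\asymp h$. Terms of order $s^2/(Mg^2)$ in $\Delta$ contribute $O(\omega/\sqrt M)$ to $X$, and we put them into $X''$. By Lemma 5.3, we may thus replace $\Delta$ by
$$W=S(\bar\xi_+)-S(\bar\xi_-),$$
which is a sum of independent terms.

*The mean of $W$.* Put $F(u)=\bar S(d-u)-\bar S(u)$. The definition of $\bar\xi_\pm$ gives
$$F(\bar\xi_-)\le EW\le F(d-\bar\xi_+).$$
Hence $EW=F(u)$ for some $u=O(\zeta)$.

Replace each $m_j$ by $0$, $(1-\theta)d$, or $d$, as appropriate. Since $G_j'=-\psi_j/g^2$, (5.5) shows that this changes $F(u)$ by $O(Bh\zeta/g^2)$. The resulting expression is
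$$\sum_j\operatorname{sgn}(j-j_0)\alpha_j\{G_j(u)-G_j(d-u)\}+a_0[G_{j_0}(\theta d-u)-G_{j_0}\{(1-\theta)d-u\}].$$
Here $G_j-G=O(s^2/g^2)$ depends on $j$ only through $n_j$, and $A=O(1/M)$. By (5.2), replacing every $G_j$ by $G$ costs $O\{s^2/(Mg^2)\}$. Now (5.4) gives (a).

*The even part of $W$.* For any $v$ and $e$,
$$\{G(v+e)+G(v-e)\}/2-G(v)=e^2G''(\tilde v)/2,\qquad|\tilde v-v|\le|e|.$$
Always $|g^2G''|\le1$. For $|e|\le s\ell$, we have $g^2G''(\tilde v)=-1+o(1)$ when $v=O(\zeta)$, and $g^2G''(\tilde v)=o(1)$ when $v=\pm d+O(\zeta)$. By independence, the centered even part of $W$ is therefore
$$-\frac1{2g^2}\sum_j\operatorname{sgn}(j-j_0)\alpha_j(e_j^2-s_j^2),$$
up to a remainder with $L^2$ norm $o\{s^2/(g^2\sqrt M)\}$. After multiplication by $b/a_0$, the remainder goes into $X''$. The displayed sum then has standard deviation asymptotic to
$$\frac h{2K(0)}\,\frac{s^2}{g^2}\Big(\frac{\tau_0}{2M}\Big)^{1/2}=\omega.$$
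Lyapunov's theorem gives (b).

*The odd part of $W$.* Let $X'$ be this part multiplied by $b/a_0$. It is built from the functions
$$\Gamma(v,e)=\{G(v-e)-G(v+e)\}/2=G(v)G(e)\sinh(ve/g^2).$$
These satisfy
$$|\partial_v\Gamma|\le|e|/g^2,\qquad |\Gamma(v,e)|\le|ve|\,g^{-2}G(|v|-|e|).$$
Let $|e|\le s\ell$. Then $G(d-|e|)\le C\Lambda$, as one sees by treating $g\ge1/\ell$ and $g<1/\ell$ separately. Also $vG(v-|e|)\le C\Psi$ for $v=\theta d$ and $v=(1-\theta)d$.

Every argument $v$ that occurs is within $C\zeta$ of $0$, $\pm d$, or, for $j=j_0$, of $\pm\theta d$ or $\pm(1-\theta)d$. Hence the $j$-th odd term of $W$ has $L^2$ norm at most $C\alpha_js\zeta/g^2$ for $j\ne j_0$, and at most $Ca_0s(\zeta+\Psi)/g^2$ for $j=j_0$. Independence gives the upper bound in (c).

Finally, let $B=0$ and let the jump be critical, so that $\zeta=o(g^2)$. The term of $X'$ with $j=j_0$ is
$$b\{\Gamma(\bar\xi_+-m_{j_0},e_{j_0})+\Gamma(m_{j_0}-\bar\xi_-,e_{j_0})\}.$$
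Both first arguments are positive, and one of them is of exact order $g^2$. Since $\sinh z\ge z$ for $z\ge0$, this term has absolute mean at least $cbs$. The other terms are centered and independent of it, so Jensen's inequality completes the proof. ∎

By (b), $E|y+\omega Z_n|=E|y+\omega Z|+o(\omega)$ uniformly in $y$. Reversing the signs of all $e_j$ shows that $E|y+\omega Z_n+X'|$ is at least $E|y+\omega Z_n|$, and at least $E|X'|$. Also $1/n=o(\omega)$ and $E|y+\omega Z|\ge\max(|y|,c\omega)$. For $B=0$, (5.7) therefore yields
$$\mathrm{MISE}\ge V_1+\{1-o(1)\}\sum_l d_l^2E|y_l+\omega Z|,\qquad \mathrm{MISE}\ge c\max_l E|X_l'|,\tag{5.8}$$
$$\mathrm{MISE}\le C\Big\{\frac1{nh}+\omega+\sum_l(|y_l|+\|X_l'\|_2+h\zeta_l^2)\Big\}.\tag{5.9}$$

**Proof of Theorem 3.1.** Since $u=o(g)$, we have $y_l=b\phi_l+o(b)$. Next,
$$h\zeta^2/g^2=O(\eta+h/M^2+n^{-3})=O(\eta)+o(b).$$
This bounds both $h\zeta^2$ and $Bh^2\zeta/g^2$. Using $s\zeta/\sqrt M\le\zeta^2+s^2/M$, it also gives
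$$\|X'\|_2=O(\eta)+o(b+\omega).$$
The expansion of $\hat t_l$ now follows from Lemmas 5.4 and 5.5, with $Z_{n,l}=-Z_n$. These variables are independent because the windows are disjoint.

The inequality $2vw\le gv^2+w^2/g$ gives
$$V_1=\{1+o(1)\}\sigma^2\tau_0/(nh)+O(\beta^2/g).$$
Since $Bh/g\to0$, we have $\beta^2/g=O(\eta)+o(b)$. Substitution in (5.7) proves (3.1). ∎

**Proof of Theorem 3.2.** Put
$$\rho=\frac{\sigma^2\tau_0^{1/2}\ell}{8K(0)d_*^2n},\qquad \omega_0=\rho\,(h/b)^{1/2},$$
so that $\omega=\omega_0$ when $g^2=2d_*^2/\ell$. With $v=b/\omega_0$, we have
$$E|b+\omega_0Z|=(\rho^2h)^{1/3}v^{-1/3}E|v+Z|.$$
Minimizing first over $v$ and then over $h$ gives
$$\min_{b,h}\Big\{\frac{\sigma^2\tau_0}{nh}+D\,E|b+\omega_0Z|\Big\}=4\Big(\frac{c_0D}3\Big)^{3/4}\Big(\frac{\sigma^2\tau_0}n\Big)^{1/4}\rho^{1/2}=C_0n^{-3/4}\ell^{1/2}.\tag{5.10}$$
The minimizers have the orders stated in the theorem.

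*Upper bound.* Use these minimizers, round $1/(2b)$ to an integer, and take $d_*^2/g^2=\ell/2+2\log\ell$. Then (C4) holds, $\omega\sim\omega_0$, and $\eta=O(n^{-3/4}\ell^{-1/2})$. Since $|\phi_l|\le1$, the bound follows from (3.1).

*Lower bound.* It suffices to consider parameters whose worst-case MISE is at most $n^{-3/4}\ell$. Take $\mu=0$. Lemma 5.2 gives $h\ge cn^{-1/4}/\ell$, and then $G(d_*)^2\le Cn^{-1/2}\ell^2$. Hence $g\to0$ and $\omega\ge\{1-o(1)\}\omega_0$.

Fix $\varepsilon\in(0,1/4)$. Since $b\to0$ and $T$ has interior points, we may choose $t\in T$ such that every $\theta_l$ tends to $1-\varepsilon$. Then $y_l\sim(1-2\varepsilon)b$. By (5.8), $b+\omega\le Cn^{-3/4}\ell$, so that $h\le Cb(n\omega)^2\to0$. Using (5.8) again,
$$\mathrm{MISE}\ge\{1-2\varepsilon-o(1)\}\Big\{\frac{\sigma^2\tau_0}{nh}+D\,E|b+\omega_0Z|\Big\}.$$
Apply (5.10) and let $\varepsilon\to0$. ∎

For Theorem 3.3 we must locate the zeros of $y$. Let
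$$\chi(v)=-v^2/\{2\log(1-2v)\}.$$
This function is analytic near zero, with $\chi(0)=0$ and $\chi'(0)=1/4$. It therefore has a Lipschitz inverse there.

**Lemma 5.6.** *Let $B=0$. If the jump is not critical, then $|y|\ge cb\|2\theta\|$. If it is critical, then*
$$c\,|\vartheta-\chi^{-1}(g^2/d^2)|-C(\Lambda+1/M)\le|y|/b\le C\{|\vartheta-\chi^{-1}(g^2/d^2)|+\Lambda+1/M\}.$$

*Proof.* Since $\phi(1-\theta,u)=-\phi(\theta,u)$, we may assume $\theta\le1/2$. We use the fact that $G'\to0$ uniformly on $|v|\ge d/5$. For $\theta\ge1/4$, it gives $\phi(\theta,u)=(2\theta-1)\{1+o(1)\}$.

For $\theta\le1/4$, it gives
$$\phi(\theta,u)=\{2+o(1)\}\theta-G(u)(1-e^{-z}),\qquad z=\frac{\theta^2d^2-2\theta du}{2g^2}.$$
Because $u=O(\zeta)=o(g^2+\theta)$, we have
$$z=\{1+o(1)\}\theta^2d^2/(2g^2)+o(\theta).$$
If $\theta<g^2/d^2$, it follows that $\phi(\theta,u)\ge\theta$. If $\theta>12g^2/d^2$, then $z\ge\{6-o(1)\}\theta$. As $1-e^{-6\theta}\ge3\theta$ on $[0,1/4]$, this gives $\phi(\theta,u)\le-\theta/2$. The first assertion now follows from Lemma 5.5(a).

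In the critical case, $\theta\asymp g^2$ and $u=o(g^2)$. Then $G(d-u)$ and $G\{(1-\theta)d-u\}$ are $O\{G(d)\}$, while $G'$ is bounded on $|v|\le Cg^2$. Hence
$$y/b=2\theta-1+G(\theta d)+O(\Lambda+1/M).$$
Both $1-2\theta$ and $G(\theta d)$ tend to one. Their difference is therefore comparable in size to the difference of their logarithms, which is
$$|\log(1-2\theta)|\cdot|\chi(\theta)d^2/g^2-1|\asymp|\theta-\chi^{-1}(g^2/d^2)|.\qquad∎$$

**Proof of Theorem 3.3.** Put $\gamma(r)=3(r+1)/(4r+3)$. This function is decreasing, and $\gamma(3)=4/5$. We regard $qt$ as a point of the torus $\mathbb T^J$, and note that $\theta_l=qt_l+O(q/n)$ modulo one.

*Lower bound.* Let $\mathcal C_0=\{0,1/2\}^J$. Fix a small $z_0>0$. Let $\mathcal C_1$ be the set of points for which, for some common $z\in[0,z_0]$, each $l$-th coordinate lies in
$$\{0,\ 1/2,\ \pm\chi^{-1}(z/d_l^2)\}.$$
This is a finite union of Lipschitz arcs. Thus the $\varepsilon$-neighborhood of $\mathcal C_i$ has measure $O(\varepsilon^{J-i})$ for $i=0,1$. The map $t\mapsto qt$ preserves measure. By the Borel–Cantelli lemma, for almost every $t$ and all large $q$,
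$$\operatorname{dist}(qt,\mathcal C_i)\ge(q\log^2q)^{-1/(J-i)}\qquad(i=0,1;\ i<J).\tag{5.11}$$

Let $R$ be the MISE of any choice of parameters satisfying (C4), so that $\ell\le q\le n$. We may suppose $R\le n^{-3/4}$. Lemma 5.2 gives
$$g\to0,\qquad 1/h\le CnR,\qquad \Lambda\le C\sqrt n\,R.$$
By (5.8), $|y_l|\le CR$ and $\omega\le CR$. The latter bound gives $hq\le C(nR)^2$, and hence
$$q\le C(nR)^3.\tag{5.12}$$

Suppose first that no jump is critical. Lemma 5.6 gives $\operatorname{dist}(qt,\mathcal C_0)\le CRq$. With (5.11) and (5.12), this yields $R\ge n^{-\gamma(J)}\ell^{-C}$.

Suppose next that some jump is critical. Then (5.8) and Lemma 5.5(c) give $(nq)^{-1/2}\asymp bs\le CR$, that is, $q\ge c/(nR^2)$. With (5.12), this yields $R\ge cn^{-4/5}$.

It also gives $q\ge c\sqrt n$. Therefore $\Lambda\le CRq$ and $1/M\le CnR/q\le CRq$. Lemma 5.6 now shows that $\operatorname{dist}(qt,\mathcal C_1)\le CRq$. For $J\ge2$, (5.11) and (5.12) yield $R\ge n^{-\gamma(J-1)}\ell^{-C}$.

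Since $\gamma_J=\gamma(J)\ge4/5$ for $J\le3$, and $\gamma_J=\gamma(J-1)>\gamma(J)$ for $J\ge4$, both cases give the required bound.

*Upper bound.* We use the following consequence of the theorem of Beck (1994). For almost every $t$, the number of $q\le N$ for which $qt$ lies in a box of $\mathbb T^J$ equals $N$ times the volume of the box, up to $O(\log^{J+1}N)$, uniformly over boxes with sides parallel to the axes.

Take $r=J$ if $J\le3$, and $r=J-1$ otherwise. Put
$$Q=n^{3r/(4r+3)},\qquad h=Q^{-1/3},\qquad \varepsilon=(\ell^{J+4}/Q)^{1/r}.$$
Every box of volume at least $\ell^{J+2}/Q$ contains $qt$ for some $q\in(Q,2Q]$.

If $J\le3$, choose $q$ so that every $qt_l$ is within $\varepsilon$ of $1/2$, and take $g=1/\ell$. If $J\ge4$, impose this condition only for $l\ge2$, and require $qt_1\in[\ell^{-2},2\ell^{-2}]$. In that case take $g^2=d_1^2\chi(\theta_1)$.

In both cases $g\asymp1/\ell$, (C4) holds, and $\Lambda=O(n^{-2})$. Each of $1/(nh)$, $\omega$, and $b\varepsilon$ is at most $n^{-\gamma(r)}\ell^C$. A jump near the center of its bin has $\Psi+\zeta=O(n^{-2})$, so it contributes $O(b\varepsilon+1/n)$ to the sum in (5.9).

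For $J\ge4$, the first jump is critical, with $\Psi=O(g^2)$ and $\zeta=O(g^2/M)$. By Lemmas 5.5 and 5.6, it contributes $O(b/M+bs)$. Here $1/M\asymp Q^{-2/3}$ and $s\asymp Q^{-(r+3)/(6r)}$. Both are $O(\varepsilon)$ because $r\ge3$. The bound follows from (5.9). ∎

**Proof of Theorem 3.4.** By truncation, $\Omega^c$ contributes $O(n^{-2})$, so we work on $\Omega$. Put $\beta_r=B(h^{r+1}+b)$.

The bins in the window of $x$ form one side, or at most two sides together with a bin containing a jump. That bin has weight $a_0=O(1/M)$. On each side, all $\bar Y_j$ are within $o(g)$ of one level.

We use a simple fact. A set of bin centers with total weight at least $1/10$ contains $r+1$ points that are mutually $ch$ apart. By Lagrange interpolation, a polynomial of degree at most $r$ that is bounded by $v$ on such a set is bounded by $Cv$ on $[x-h,x+h]$. Consequently, on a side of weight at least $1/5$, the weighted $L^2$ norm of such a polynomial is comparable to its supremum norm $|\cdot|_\infty$ on the window.

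*The maximizer is close to a one-sided fit.* The constant equal to the level of the heavier side scores at least $1/2-o(1)$. Since $L^*\le I_{[-2,2]}$, the polynomial $\hat P$ is within $3g$ of the level of some side at centers of weight at least $1/5$ on that side. It is therefore within $Cg$ of that level throughout the window, and the other side contributes nothing to its score.

Let $a$ be the weight of the selected side. Let $\mathcal Q(P)$ be the weighted residual sum of squares on that side, with minimizer $\tilde P$. This polynomial is within $o(g)$ of the level. The side contributes exactly $a-\kappa\mathcal Q(\tilde P)/g^2$ to the score of $\tilde P$, and at most $a-\kappa\mathcal Q(\hat P)/g^2$ to that of $\hat P$. Since $L^*$ is uniformly Lipschitz,
$$c\kappa|\hat P-\tilde P|_\infty^2/g^2\le\kappa\{\mathcal Q(\hat P)-\mathcal Q(\tilde P)\}/g^2\le Ca_0|\hat P-\tilde P|_\infty/g .$$
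Thus $\hat P=\tilde P$ when the window contains no jump bin, and $|\hat P-\tilde P|_\infty\le Cg/\sqrt M$ otherwise. The integrated squared difference is $O(h/M)=O(b)$.

The fit on the side of $x$ is linear in the data, has weights $O(1/M)$, and reproduces polynomials of degree $r$. Its mean square error at $x$ is therefore $O\{\beta_r^2+(nh)^{-1}\}$.

*The wrong side is rarely selected.* Suppose $x<t$, the other case being symmetric. Write $a_\pm$ for the weights of the two sides and $\mathcal Q_\pm$ for their minimal residual sums. The right side can be selected only if $a_+\ge1/5$ and
$$a_--a_+\le a_0+\kappa(\mathcal Q_--\mathcal Q_+)/g^2.$$
On each side, the $m_j$ are within $C\beta_r$ of a polynomial of degree $r$. The squared weighted norm of the projection of $(e_j)$ on such polynomials has $L^2(P)$ norm $O(s^2/M)$. Applying (5.2) to $s_j^2$, we obtain
$$\mathcal Q_\pm=a_\pm\bar s^2+E_\pm,\qquad \|E_\pm\|_2=O(s^2/\sqrt M+\beta_r^2),$$
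where $\bar s^2=O(s^2)$ is common to both sides.

Now $\kappa\bar s^2/g^2\to0$ and $a_--a_+\ge c|x-t|/h-C/M$. So the right side is selected only if
$$|x-t|\le C\{b+h\kappa(|E_-|+|E_+|)/g^2\}.$$
The right-hand expression has $L^2$ norm $O(b+\beta_r^2)$, because $h\kappa/\sqrt M=2b$ and $h\kappa/g^2\to0$. Applying Chebyshev's inequality and integrating over $x$, we find that the set where the wrong side is selected has expected length $O(b+\beta_r^2)$. The error on that set is bounded.

Adding the three contributions and using $b\asymp\ell^6/n$ completes the proof. ∎
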